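\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=75pt]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}
\newtheorem{main}{Main theorem}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{Sharp generic transitivity for couples of $C^2$ Hamiltonians}
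\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a $C^2$ Hamiltonian $H_1$ on a connected symplectic manifold $N$, and let $2\le k\le\infty$. We prove that the set of $H_2\in C^k(N)$ for which the two flows fail to act transitively is rectifiable of codimension $c\ge1$ if and only if the critical set of $H_1$ is stably rectifiable of codimension $c$. Countable unions of $C^1$ submanifolds of codimension at least $c$ satisfy this condition.

The same equivalence holds for transitivity on finite configurations of points, and for reachable sets in place of orbits when $H_1$ is proper and bounded below. Without properness, the condition with $c=1$ still implies that reachable sets equal $N$ for Baire-generic $H_2$.
\end{abstract}

\maketitle

\tableofcontents

Throughout, $(N,\omega)$ is a smooth, connected, second countable symplectic manifold without boundary, of dimension $2d\ge2$. Spaces of $C^k$ functions carry the topology of $C^k$ convergence on compact sets.

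\section{Introduction}

Two Hamiltonians $H_1,H_2\in C^2(N)$ define a switched system, in which their local flows are followed in turn. The \emph{orbit} $\Oo(z)$ of a point $z$ consists of all the points
\[
\phi^{t_q}_{H_{i_q}}\circ\dots\circ\phi^{t_1}_{H_{i_1}}(z),\qquad q\ge1,\quad i_j\in\{1,2\},\quad t_j\in\R,
\]
which are defined. Allowing only positive times gives the \emph{reachable set} $\Oo^+(z)$, and allowing only negative times gives $\Oo^-(z)$. We keep $H_1$ fixed and measure the set of those $H_2$ for which some orbit, or some reachable set, differs from $N$. The answer depends on the critical set
\[
N_0=\{z\in N: d_zH_1=0\}.
\]

The closest earlier result is due to Mandorino \cite{Man}. He assumes that $H_1\in C^{4d+1}(N)$, that $k\ge4d$, and that $N_0$ is covered by countably many $C^2$ submanifolds of codimension at least $d+1$. He concludes that all orbits equal $N$ for $H_2$ outside a rectifiable set of codimension $1$ in $C^k(N)$, and that so do all reachable sets if $N$ is compact. Rectifiability is meant in the sense of Bernard \cite{Ber}, recalled in Section \ref{sect:rect}, and is a stronger smallness property than meagerness. The codimension of a rectifiable set is always a lower bound. We say that a set has \emph{infinite codimension} if it is rectifiable of codimension $c$ for every $c$.

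We lower the regularity of both Hamiltonians to $C^2$ in every dimension, replace the assumption on $N_0$ by a necessary and sufficient one, find the exact codimension, and relax the compactness of $N$. We also move any finite number of points at once.

\medbreak

Let $N^{(n)}$ be the manifold of $n$-tuples of distinct points of $N$. It is connected, and the flows act on it diagonally. The couple $H_1,H_2$ is \emph{$n$-transitive} if all orbits of this action equal $N^{(n)}$, and \emph{positively $n$-transitive} if all reachable sets do. Let $\Bb_n$ and $\Bb^+_n$ be the sets of $H_2\in C^k(N)$ for which these properties fail, and put $\Bb_\infty=\bigcup_n\Bb_n$ and $\Bb^+_\infty=\bigcup_n\Bb^+_n$. There are two evident obstructions to transitivity:
\begin{align*}
\Sigma&=\{H_2\in C^k(N): H_2\text{ has a critical point in }N_0\},\\
\Tt&=\{H_2\in C^k(N): \text{some maximal trajectory of $H_2$ lies in }N_0\}.
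\end{align*}
A maximal trajectory of $H_2$ lying in $N_0$ is a whole orbit, so that
\begin{equation}\label{eq:incl}
\Sigma\subseteq\Tt\subseteq\Bb_1\subseteq\Bb_n\subseteq\Bb_n^+ .
\end{equation}
The statements below use the notion of a stably rectifiable set of codimension $c$ (Definition \ref{def:stable}). The basic example is a subset of a countable union of $C^1$ submanifolds of codimension at least $c$.

\begin{main}[Time-unoriented case]\label{main:1}
Let $H_1\in C^2(N)$ and $2\le k\le\infty$.
\begin{itemize}
\item[(i)] Let $1\le n\le\infty$ and let $c\ge1$ be an integer. The set $\Bb_n$ is rectifiable of codimension $c$ in $C^k(N)$ if and only if $N_0$ is stably rectifiable of codimension $c$ in $N$. When this holds, $\Bb_n\setminus\Sigma$ has infinite codimension.
\item[(ii)] With no assumption on $N_0$, the set $\Bb_1\setminus\Tt$ has infinite codimension.
\end{itemize}
\end{main}

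\begin{main}[Time-oriented case]\label{main:2}
Let $H_1\in C^2(N)$ and $2\le k\le\infty$.
\begin{itemize}
\item[(i)] If $H_1$ is proper and bounded below, for instance if $N$ is compact, then Main theorem \ref{main:1} holds with the sets $\Bb^+_n$ in place of the sets $\Bb_n$. For $n=1$ properness alone suffices.
\item[(ii)] If $N$ is compact, then $\Bb^+_\infty\setminus\Tt$ has infinite codimension.
\item[(iii)] If $N_0$ is stably rectifiable of codimension $1$, then $\Bb^+_\infty$ is meager, whether or not $H_1$ is proper.
\end{itemize}
\end{main}

Under the assumptions of \cite{Man} we thus obtain codimension $d+1$ instead of $1$. If $H_1$ is a Morse function on a compact manifold, all the sets in \eqref{eq:incl} are rectifiable of codimension $2d$ and none is rectifiable of codimension $2d+1$. Critical hypersurfaces are allowed, so every non-constant real-analytic $H_1$ is covered. Properness cannot be dropped from Main theorem \ref{main:2}(i), see Remark \ref{rem:counter}. Both theorems are proved in Section \ref{sect:aut}. In Section \ref{sect:per} we remove the non-degeneracy assumption from the time-dependent results of \cite{Man}, and obtain infinite codimension there.

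Generic transitivity of couples of vector fields goes back to Lobry \cite{Lob72}, who also treated conservative fields on compact manifolds \cite{Lob74}. Sussmann's stability theorem \cite{Sus76} carries Baire genericity down to low regularity when both fields may be perturbed, but does not estimate codimensions. For finite configurations, Baire-generic controllability of sufficiently smooth fields was proved by Agrachev and Sarychev \cite{AS}; see \cite{AL,AK} for equivariant and volume-preserving variants. Koropecki and Nassiri \cite{KN} obtained dense orbits for generic couples of area-preserving maps.

\medbreak

The method of \cite{Lob72,Man,AS} applies jet transversality to iterated Lie brackets, which are not defined for $C^2$ Hamiltonians. We use three other ingredients.

The first is that, outside a set of infinite codimension, the two fields have no common invariant submanifold of positive codimension away from $N_0$. Such a submanifold carries arbitrarily short closed switched paths, by invariance of domain, and these impose infinitely many independent conditions on $H_2$. The idea of opening closed paths by a perturbation is familiar from accessibility in partially hyperbolic dynamics \cite{DW}. Krener's maximal rank argument \cite{Kre} then produces interior points.

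The second is the study of finite-dimensional slices of rectifiable sets, which gives the necessity of the condition on $N_0$.

The third is a flux identity. In \cite{Lob74,Man} one passes from orbits to reachable sets through the recurrence of both flows. The antisymmetry of the Poisson bracket allows us to assume only that one Hamiltonian is proper, and the other flow may even be incomplete. A proper conserved quantity is also used by Hairer \cite{Hai}, for systems whose control fields can be followed in both directions.

\medbreak

It remains to define the condition on $N_0$. A subset of a manifold is \emph{countably $m$-rectifiable} if it is covered by the images of countably many locally Lipschitz maps defined on subsets of $\R^m$. For $m<0$ this means that it is empty.

\begin{defin}\label{def:stable}
A subset $W$ of a manifold $Q$ is \emph{stably rectifiable of codimension $c$} if it is a countable union of sets $W_j$ such that, for some integers $q_j\ge0$, the product $W_j\times\R^{q_j}$ is countably $(\dim Q+q_j-c)$-rectifiable.
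\end{defin}

Countably $(\dim Q-c)$-rectifiable sets have this property. Conversely, by the slicing theorem \cite[3.2.22]{Fed}, a set with this property is countably $(\dim Q-c)$-rectifiable up to a set of zero $(\dim Q-c)$-dimensional Hausdorff measure, and is empty if $c>\dim Q$. In particular a non-empty submanifold has it exactly when its codimension is at least $c$. We do not know whether the factors $\R^{q_j}$ can be omitted in general. Note that codimension $c$ implies every smaller codimension, and that codimensions add under products.

\section{Notation and preliminaries}

\subsection{Krener's argument: time-unoriented and time-oriented versions}

Let $X_1,X_2$ be $C^1$ vector fields on a manifold $Q$, with local flows $\phi_1^t,\phi_2^t$. We call a non-empty embedded $C^1$ submanifold $S$ \emph{invariant} if both fields are tangent to it. If $U$ is open and $S\cap U$ is closed in $U$, a trajectory of either field starting on $S\cap U$ stays on $S$ as long as it stays in $U$. This follows from Peano's existence theorem on $S$ and uniqueness on $Q$.

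Let $I$ be one of the intervals $\R$, $(0,\infty)$, $(-\infty,0)$, and let $\Oo^I$ stand accordingly for $\Oo$, $\Oo^+$, $\Oo^-$. The next lemma is the classical argument of \cite{Kre,Sus73}.

\begin{lemma}\label{lem:krener}
For each $z\in Q$, the set $\Oo^I(z)$ contains an invariant submanifold $S$ with the following property: if $y\in S$, $s\in I$ and $\phi_2^s(y)$ is defined, then $\phi_2^s$ maps a neighborhood of $y$ in $S$ onto an invariant submanifold.
\end{lemma}

\begin{proof}
Consider all the maps $\Psi(t_1,\dots,t_q)=\phi^{t_q}_{i_q}\circ\dots\circ\phi^{t_1}_{i_1}(z)$. Each is $C^1$ on an open subset of $I^q$. Let $m$ be the largest rank attained by their differentials. If $d_t\Psi$ has rank $m$, its image contains $X_j(\Psi(t))$ for $j=1,2$. Otherwise $(t,s)\mapsto\phi_j^s(\Psi(t))$ would have rank $m+1$ at $(t,0)$, hence at $(t,s)$ for small $s\in I$.

Near a point of rank $m$ the rank is constant, so $\Psi$ maps a small neighborhood of that point onto an $m$-dimensional invariant submanifold $S$. For $y=\Psi(t)\in S$ and $s\in I$, the differential of $(t,s)\mapsto\phi_2^s(\Psi(t))$ has an image containing $d\phi_2^s(T_yS)$. By maximality the two spaces are equal, and so $d\phi_2^s(T_yS)$ contains both fields.
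\end{proof}

An orbit with an interior point is open, because the flows are local diffeomorphisms. Hence, if $Q$ is connected and every orbit has an interior point, there is only one orbit.

\subsection{Rectifiable sets: tangent cones, submersions and slices}\label{sect:rect}

We use the definitions of \cite{Ber,BM,Man}. Let $F$ be a separable Banach space. A \emph{Lipschitz graph of codimension $c$} is a subset of the graph of a Lipschitz map $E\to G$, where $F=E\oplus G$, $E$ is closed and $\dim G=c$. A set is \emph{rectifiable of codimension $c$} if it is covered by countably many sets $\varphi(\Gamma)$. Here $\varphi\colon U\to F$ is a $C^1$ Fredholm map, of some index $\nu$, on an open subset of a separable Banach space, and $\Gamma\subseteq U$ is a Lipschitz graph of codimension $c+\nu$.

In a Fr\'echet space, a set is rectifiable of codimension $c$ if it is covered by countably many sets $P^{-1}(A)$, where $P$ is a continuous linear map with dense range in a separable Banach space and $A$ is rectifiable of codimension $c$ there. This class is stable under subsets, countable unions, translations, and preimages by continuous linear maps with dense range. Codimension $c$ implies every smaller codimension.

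The three lemmas below are in the spirit of \cite{Zaj,Ber,BM}, and the first is a standard criterion. We prove them in the form we need. The \emph{tangent cone} $\Tan(A,a)$ is the set of limits of sequences $(a_l-a)/\varepsilon_l$ with $a_l\in A$ and $\varepsilon_l\to0^+$.

\begin{lemma}\label{lem:cone}
Let $A$ be any subset of a separable Banach space. The set of $a\in A$ such that $\Tan(A,a)\cap G=\{0\}$ for some $c$-dimensional subspace $G$, depending on $a$, is a countable union of Lipschitz graphs of codimension $c$.
\end{lemma}

\begin{proof}
For such $a$ and $G$, compactness of the unit sphere of $G$ gives a rational $\varepsilon>0$ with
\begin{equation}\label{eq:cone}
\dist(b-a,G)\ge\varepsilon\|b-a\|\qquad\text{whenever } b\in A,\ \|b-a\|\le\varepsilon.
\end{equation}
After halving $\varepsilon$ and perturbing $G$, we may assume that $G$ is spanned by vectors from a fixed countable dense set. For each of the countably many pairs $(G,\varepsilon)$, divide the set of $a\in A$ satisfying \eqref{eq:cone} into countably many pieces of diameter at most $\varepsilon$. Let $\pi$ be the projection along $G$ onto a closed complement $E$. On each piece $\|\pi(b-a)\|\ge\varepsilon\|b-a\|$. So the piece is the graph of a Lipschitz map from a subset of $E$ to $G$, and this map extends to $E$ coordinate by coordinate.
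\end{proof}

\begin{lemma}\label{lem:subm}
Let $F$ be an infinite-dimensional separable Banach space, $M$ a manifold of dimension $m$, and $\Theta$ a $C^1$ submersion from an open subset of $F\times M$ to a finite-dimensional manifold $Q$. If $W\subseteq Q$ is stably rectifiable of codimension $c+m$, then the projection of $\Theta^{-1}(W)$ to $F$ is rectifiable of codimension $c$.
\end{lemma}

\begin{proof}
Passing to countable covers, we may assume that $M=\R^m$, $Q=\R^e$ and $W\times\R^q\subseteq f(\R^a)$, with $f$ Lipschitz and $a=e+q-c-m$. The fibers of $\Theta$ are infinite-dimensional. So we may also assume that its domain is the image of a $C^1$ diffeomorphism $\psi$, defined on an open subset of $\R^{e+q}\times E$ for a Banach space $E$, such that $\Theta\circ\psi$ is the projection to $\R^e$.

The set $\{(u,f(u),x):u\in\R^a,\ x\in E\}$ is a Lipschitz graph of codimension $e+q$. The map sending $(u,y,x)$ to the $F$-component of $\psi(y,x)$ is Fredholm of index $a+m=e+q-c$. It sends the part of the graph lying in its domain onto a set containing the projection of $\Theta^{-1}(W)$.
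\end{proof}

\begin{lemma}\label{lem:slice}
Let $A$ be rectifiable of codimension $c\ge1$ in a Fr\'echet space $F$, not necessarily separable. There are countably many closed sets $C_j$ covering $A$, and finite-dimensional subspaces $G_j\subseteq F$, such that $\{g\in G:f+g\in C_j\}$ is countably $(\dim G-c)$-rectifiable for every $f\in F$ and every finite-dimensional subspace $G\supseteq G_j$. In particular $A$ is meager.
\end{lemma}

\begin{proof}
It suffices to treat $A=P^{-1}(\varphi(\Gamma\cap U))$. Here $P\colon F\to B$ has dense range, $\varphi\colon U\to B$ is Fredholm of index $\nu$, the set $U$ is open in a separable Banach space $F'=E\oplus G'$ with $\dim G'=c+\nu$, and $\Gamma$ is the whole graph of an $L$-Lipschitz map $E\to G'$. Call a vector $e+g'$ \emph{steep} if $\|g'\|>L\|e\|$. Steep vectors form an open cone, which contains no difference of two points of $\Gamma$.

Fix $a\in\Gamma\cap U$. The range of $d_a\varphi$ is closed and of finite codimension, so $P(F)$ meets it in a dense subspace. By the open mapping theorem, $(d_a\varphi)^{-1}(P(F))$ is dense in $F'$. Perturbing a basis of $G'$, we find in it a subspace $G''$ of dimension $c+\nu$ whose non-zero vectors are steep. Choose a finite-dimensional $G_a\subseteq F$ with
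\[
P(G_a)\supseteq d_a\varphi(G''),\qquad P(G_a)+\im d_a\varphi=B.
\]
For $x=a$, the operator $(v,g)\mapsto d_x\varphi(v)-Pg$ from $F'\times G_a$ to $B$ is onto, and its kernel contains a $(c+\nu)$-dimensional subspace whose non-zero elements have steep first component. Surjective Fredholm operators form an open set on which the kernel varies continuously. So both facts persist for $x$ in an open neighborhood $U_a$ of $a$. Since Fredholm maps are locally proper \cite{Sma}, there is a closed neighborhood $U'_a\subseteq U_a$ of $a$ for which $C_a=P^{-1}(\varphi(\Gamma\cap U'_a))$ is closed. By Lindel\"of's theorem in $F'$, countably many of the sets $C_a$ cover $A$.

Given $f$ and $G\supseteq G_a$, the set
\[
Y=\{(x,g)\in U_a\times G:\varphi(x)=P(f+g)\}
\]
is a $C^1$ manifold of dimension $\nu+\dim G$. No vector in a tangent cone of $Y\cap(\Gamma\times G)$ has steep first component. Each of these cones therefore meets some $(c+\nu)$-dimensional subspace tangent to $Y$ only at $0$. By Lemma \ref{lem:cone}, applied in charts of $Y$, the set $Y\cap(\Gamma\times G)$ is countably $(\dim G-c)$-rectifiable. So is its projection to $G$, which contains $\{g\in G:f+g\in C_a\}$. As $c\ge1$, this also shows that $C_a$ has empty interior.
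\end{proof}

\subsection{The first variation of a Hamiltonian flow}\label{sect:var}

To treat the time-dependent case at the same time, let $M$ be one of $N$, $N\times\R$, $N\times\T$, where $\T=\R/\mathbb Z$. Let $D\subseteq TM$ be the bundle of vectors tangent to the factor $N$. For a function $H$ on $M$, let $Y_H$ be the section of $D$ with $\omega(Y_H,\cdot)=dH|_D$. Put $X_H=Y_H$ if $M=N$, and otherwise let $X_H$ be the sum of $Y_H$ and the unit field along the time factor. For $H\in C^2(M)$, the flow $\phi_H^t$ of $X_H$ preserves $D$ and the form $\omega$ on $D$.

\begin{rem}\label{rem:local}
Exhaust $M$ by a sequence of compact domains $K$ with smooth boundary, taking $K=M$ if $M$ is compact. Put $F=C^k(K)$ if $k<\infty$, and $F=C^2(K)$ if $k=\infty$. The restriction map $C^k(M)\to F$ has dense range. The sets whose rectifiability we prove in Propositions \ref{prop:inv} and \ref{prop:crit} are defined by the existence of a point, an arc or a germ of submanifold, and so by a condition which is met inside some $\interior K$. It is therefore enough to prove rectifiability of the corresponding sets in the separable Banach space $F$, with flows taken in $\interior K$.
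\end{rem}

The map $(H,z)\mapsto X_H(z)$ is $C^1$ on $F\times\interior K$. Hence $(H,z)\mapsto\phi_H^\tau(z)$ is $C^1$ on its open domain, and
\begin{equation}\label{eq:var}
\partial_H\phi_H^\tau(z)\cdot h=\int_0^\tau d\phi_H^{\tau-t}\big(Y_h(\gamma(t))\big)\,dt,\qquad\gamma(t)=\phi_H^t(z).
\end{equation}

\begin{lemma}\label{lem:var}
Suppose that $\tau\ne0$ and that $\gamma$ is injective on the closed interval between $0$ and $\tau$. Let $V$ be an open neighborhood of either endpoint of this arc. Then \eqref{eq:var} maps $C_c^\infty(V)$ onto $D_{\gamma(\tau)}$.
\end{lemma}

\begin{proof}
Let $v\in D_{\gamma(\tau)}$ be $\omega$-orthogonal to the image, and put $v(t)=d\phi_H^{t-\tau}(v)$. Then
\[
\int_0^\tau d_{\gamma(t)}h\,(v(t))\,dt=0
\]
for all $h\in C_c^\infty(V)$, and by density for all $h\in C_c^1(V)$. Take $C^1$ flow-box coordinates $(x_1,x')$, not necessarily symplectic, centered at the chosen endpoint. Choose the box inside $V$ and so small that the arc meets it in one half of the $x_1$-axis. The flow acts by translations, so $v(t)$ is a constant vector $(v_1,v')$ in the box. Let $\chi\ge0$ be a $C^1$ function supported in the box with $\chi(0)=1$. The choice $h=\chi\,\langle v',x'\rangle$ gives $v'=0$, and then $h=\chi$ gives $v_1=0$. Thus $v=0$.
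\end{proof}

\section{The autonomous case}\label{sect:aut}

The main theorems rest on three propositions, which we state now and prove at the end of the section. The first is formulated for any $M$ as in Section \ref{sect:var}. For $\bz=(z_1,\dots,z_n)$ in the space $M^{(n)}$ of $n$-tuples of distinct points, write
\[
D^i_\bz=\{0\}\times\dots\times D_{z_i}\times\dots\times\{0\}\subseteq T_\bz M^{(n)}.
\]
Invariance in $M^{(n)}$ refers to the diagonal action of $X_{H_1}$ and $X_{H_2}$.

\begin{prop}\label{prop:inv}
Let $H_1\in C^2(M)$ and $2\le k\le\infty$. There is a set $\Ee\subseteq C^k(M)$ of infinite codimension such that the following holds for all $H_2\notin\Ee$ and all $n\ge1$. If $S\subseteq M^{(n)}$ is an invariant submanifold, $\bz\in S$ and $X_{H_1}(z_i)\ne0$, then $D^i_\bz\subseteq T_\bz S$.
\end{prop}

\begin{prop}\label{prop:crit}
Let $H_1\in C^2(N)$ and $2\le k\le\infty$. Let $\Aa$ be the set of $H_2\in C^k(N)$ having a non-constant arc of trajectory contained in $N_0$.
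\begin{itemize}
\item[(i)] For $c\ge1$, the set $\Sigma$ is rectifiable of codimension $c$ if and only if $N_0$ is stably rectifiable of codimension $c$.
\item[(ii)] If $N_0$ is stably rectifiable of codimension $1$, then $\Aa$ has infinite codimension.
\end{itemize}
\end{prop}

\begin{prop}\label{prop:flux}
Let $X_1,X_2$ be $C^1$ vector fields on a manifold $Q$. Assume that either
\begin{itemize}
\item[(a)] $Q$ is compact and both flows preserve the same volume form, or
\item[(b)] $Q$ is symplectic and $X_1,X_2$ are the Hamiltonian fields of $C^2$ functions $\bH_1,\bH_2$, at least one of which is proper.
\end{itemize}
If an open set $A\subseteq Q$ is invariant under both local flows for positive times, then $\cl A$ is a union of orbits.
\end{prop}

\begin{proof}[{\bf Proof of Main theorem \ref{main:1}}]
Let $H_2\notin\Ee$, let $n$ be finite, and let $I$ be as in Lemma \ref{lem:krener}. Consider the condition
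\begin{equation}\label{eq:exit}
\begin{gathered}
\text{for all $\by\in N^{(n)}$ and all $i$, there is $s\in I$ such that}\\
\phi^s_{H_2}(\by)\text{ is defined and }\phi^s_{H_2}(y_i)\notin N_0.
\end{gathered}
\end{equation}
We claim that it implies $\interior\Oo^I(\bz)\neq\emptyset$ for every $\bz\in N^{(n)}$. Take $S\subseteq\Oo^I(\bz)$ from Lemma \ref{lem:krener}, a point $\by\in S$, an index $i$, and $s$ as in \eqref{eq:exit}. By Proposition \ref{prop:inv}, the space $d\phi^s_{H_2}(T_\by S)$ contains the fiber of $D^i$. The action is diagonal, so $D^i_\by\subseteq T_\by S$. As $i$ is arbitrary, $S$ is open in $N^{(n)}$, which proves the claim. Since $N^{(n)}$ is connected, \eqref{eq:exit} also implies $n$-transitivity.

For $n=1$ and $I=\R$, condition \eqref{eq:exit} says that $H_2\notin\Tt$. Hence $\Bb_1\subseteq\Tt\cup\Ee$, which is (ii).

If $H_2\notin\Sigma\cup\Aa$, then no arc of trajectory of $H_2$, constant or not, lies in $N_0$. So \eqref{eq:exit} holds for all $n$ and $I$, with $s$ arbitrarily small. Therefore
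\begin{equation}\label{eq:sandwich}
\Sigma\subseteq\Bb_n\subseteq\Rr:=\Sigma\cup\Aa\cup\Ee\qquad(1\le n\le\infty),
\end{equation}
and (i) follows from Propositions \ref{prop:inv} and \ref{prop:crit}.
\end{proof}

\begin{proof}[{\bf Proof of Main theorem \ref{main:2}}]
The diagonal flows on $N^n$ are generated by the Hamiltonians $\bH_j(\bz)=\sum_iH_j(z_i)$. We first establish the following criterion.
\begin{itemize}
\item[$(*)$] If $H_2\notin\Ee$, if \eqref{eq:exit} holds for both half-lines $I$, and if $\bH_1$ or $\bH_2$ is proper on $N^n$, then the couple is positively $n$-transitive.
\end{itemize}
By the previous proof, the couple is $n$-transitive and all the sets $\Oo^\pm(\bz)$ have interior points. Apply Proposition \ref{prop:flux} in $N^n$ to $A=\interior\Oo^+(\bz)$. The closure of $A$ contains the orbit $N^{(n)}$. So $A$ meets $\interior\Oo^-(\bz')$ for every $\bz'\in N^{(n)}$, and $\bz'\in\Oo^+(\bz)$. This proves $(*)$.

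If $H_1$ is proper, and either $n=1$ or $H_1$ is bounded below, then $\bH_1$ is proper. By $(*)$, the inclusions \eqref{eq:sandwich} then hold for $\Bb_n^+$, and we conclude as before for the analogue of Main theorem \ref{main:1}(i).

Next let $H_1$ be proper and $H_2\notin\Tt\cup\Ee$. Suppose that a maximal half-trajectory of $H_2$ lies in $N_0$. Then $H_1$ is constant along it, so it is relatively compact. Its limit set is non-empty, invariant and contained in $N_0$, contrary to $H_2\notin\Tt$. Thus \eqref{eq:exit} holds for $n=1$ and both half-lines, and $\Bb_1^+\subseteq\Tt\cup\Ee$. This completes (i). If $N$ is compact, the flow of $H_2$ is complete, so \eqref{eq:exit} for $n=1$ implies \eqref{eq:exit} for every $n$. This gives (ii).

For (iii), the set $\Rr$ is rectifiable of codimension $1$, hence meager. Fix a smooth proper function $f\ge0$. Let $F_b$ be the Fr\'echet space of bounded $C^k$ functions, with the supremum norm added to the usual seminorms. Its inclusion in $C^k(N)$ has dense range. So $\{h\in F_b:f+h\in\Rr\}$ is rectifiable of codimension $1$ in $F_b$, and is meager there by Lemma \ref{lem:slice}. It follows that $(f+F_b)\setminus\Rr$ is dense in $C^k(N)$. Its elements are proper and bounded below, so by $(*)$ they lie outside $\Bb^+_\infty$.

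For non-empty $U,V$ in a countable base of $N^{(n)}$, consider the set of $H_2$ for which some point of $V$ is reachable from some point of $U$. It is open by continuous dependence, and we have just shown that it is dense. Let $H_2\notin\Rr$ belong to all these sets, for all $n$. Given $\bz,\bz'\in N^{(n)}$, we can choose $U\subseteq\Oo^+(\bz)$ and $V\subseteq\Oo^-(\bz')$, and we get $\bz'\in\Oo^+(\bz)$. Hence $\Bb^+_\infty$ is meager.
\end{proof}

\begin{rem}\label{rem:counter}
Take $N=\R^{2d}$ with $\omega=\sum_j dx_j\wedge dp_j$, and $H_1=p_1$, so that $N_0=\emptyset$. If $\partial_{p_1}H_2\ge0$, then $x_1$ cannot decrease in positive time, and $H_2\in\Bb^+_1$. Let $F'$ be the Fr\'echet space of $C^k$ functions $h$ with $\sup|\partial_{p_1}h|<\infty$, with this quantity added to the seminorms. It is dense in $C^k(N)$, and $\Bb_1^+\cap F'$ is a neighborhood of $p_1$ in $F'$. By Lemma \ref{lem:slice}, $\Bb_1^+$ is not rectifiable of positive codimension.
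\end{rem}

\begin{proof}[{\bf Proof of Proposition \ref{prop:inv}}]
We work in the Banach space $F$ of Remark \ref{rem:local}, and write $H$ for $H_2$. A \emph{word} is a sequence $w=((i_1,t_1),\dots,(i_q,t_q))$ in $\{1,2\}\times\R$, and its length is $|w|=\sum_j|t_j|$. Following the corresponding flows from $\bz$ gives a path, whose endpoint we denote by $\Phi_w(H,\bz)$. Each map $\Phi_w$ is $C^1$ on its open domain.

\smallskip\noindent\emph{Step 1: reduction to points where both fields are non-zero.}
Let $\Ee_0$ be the set of $H$ such that $X_H$ vanishes along a non-constant arc of trajectory of $H_1$. It is empty unless $M=N$. If $H\in\Ee_0$ and $p\ge2$, there are a point $z$ and a rational $\tau>0$ such that the points $\phi^{j\tau}_{H_1}(z)$, $1\le j\le p$, are distinct, lie in one chart of a fixed countable atlas, and are critical for $H$. The map
\[
(H,z)\mapsto\big(dH(\phi^{j\tau}_{H_1}(z))\big)_{1\le j\le p}\in\R^{2dp}
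\]
is a $C^1$ submersion wherever these points are distinct and lie in the chart. By Lemma \ref{lem:subm}, $\Ee_0$ is rectifiable of codimension $2d(p-1)$. So it has infinite codimension.

Call a pair $(H,\bz)$ \emph{bad} if there are an invariant submanifold $S\ni\bz$ and an index $i$ with
\[
X_{H_1}(z_i)\ne0,\qquad X_H(z_i)\ne0,\qquad D^i_\bz\not\subseteq T_\bz S.
\]
The first and third conditions are open along $S$. Hence, if $H\notin\Ee_0$ violates the conclusion of the proposition at $\bz$, then $(H,\phi^t_{H_1}(\bz))$ is bad for some small $t$.

Fix $n$ and a chart of a countable atlas of $(\interior K)^{(n)}$. Identify its domain with an open set $\Omega\subseteq\R^m$. We will show that, for every $p$, the bad pairs in $F\times\Omega$ are covered by countably many Lipschitz graphs of codimension $p$. The projection $F\times\R^m\to F$ is Fredholm of index $m$, so this will prove the proposition.

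\smallskip\noindent\emph{Step 2: short loops which can be opened.}
Fix a bad pair $(H,\bz)$, with its $S$ and $i$. Let $\xi$ be a linear form on $\R^m$ which vanishes on $T_\bz S$ but not on $D^i_\bz$. Both fields are non-zero at $z_i$, so there are a smooth function $\ell$ and a sign $\sigma$ such that
\begin{equation}\label{eq:mono}
X_{H_1}\ell>0,\qquad \sigma X_H\ell>0
\end{equation}
near $z_i$. Choose pairwise disjoint open neighborhoods $U_1,\dots,U_n$ of $z_1,\dots,z_n$, with product $U\subseteq\Omega$, such that $S\cap U$ is closed in $U$ and \eqref{eq:mono} holds on $U_i$. Choose a rational $r>0$ such that all paths of length at most $r$ from $\bz$ are defined and stay in $U$. They then stay on $S$.

We claim that for every $r'\in(0,r]$ there are a word $w$ and a function $h\in C_c^\infty(U_i\setminus\{z_i\})$ with
\begin{equation}\label{eq:loop}
|w|\le r',\qquad\Phi_w(H,\bz)=\bz,\qquad\xi\big(\partial_H\Phi_w(H,\bz)\cdot h\big)\ne0.
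\end{equation}
Put $q=\dim S+1$, $\varepsilon=r'/(4q)$ and $\tau=\sigma\varepsilon$. For $s\in(0,\varepsilon)^q$ let
\[
w(s)=\big((1,s_1),(2,\tau),(1,s_2),(2,\tau),\dots,(1,s_q),(2,\tau)\big).
\]
The map $s\mapsto\Phi_{w(s)}(H,\bz)$ is continuous, with values in the $(q-1)$-dimensional manifold $S$. By invariance of domain, it takes the same value at two points $s\neq s'$. Let $w$ be $w(s)$ followed by the inverse of $w(s')$. The first two conditions in \eqref{eq:loop} hold.

Let $a$ be the first index with $s_a\ne s'_a$, and label the two points so that $s_a<s'_a$. Let $\gamma$ and $\gamma'$ be the paths followed by $z_i$ under $w(s)$ and $w(s')$. Both are injective, since $\ell$ increases strictly along them. Let $b\neq z_i$ be the initial point of the $a$-th $H$-arc of $\gamma$. By injectivity, it lies on no other $H$-arc of $\gamma$. It is an interior point of the $a$-th $H_1$-arc of $\gamma'$, so it lies on no $H$-arc of $\gamma'$. Choose an open neighborhood $V\subseteq U_i\setminus\{z_i\}$ of $b$ which avoids all these other $H$-arcs. The paths of the points $z_j$ with $j\ne i$ avoid $V$ as well.

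For $h\in C_c^\infty(V)$, only the $a$-th $H$-arc of $\gamma$ contributes to $\partial_H\Phi_w(H,\bz)\cdot h$. The contribution is the vector \eqref{eq:var} for this arc, transported by the differential of the remaining flows. By Lemma \ref{lem:var}, it takes every value in $D^i_\bz$. This proves the claim.

\smallskip\noindent\emph{Step 3: independent loops.}
Apply the claim $p$ times, obtaining $(w_1,h_1),\dots,(w_p,h_p)$. At each stage take $r'$ so small that the new loop avoids the supports of the functions already chosen. This is possible because these supports contain none of $z_1,\dots,z_n$. Put $L_j=\partial_H\Phi_{w_j}(H,\bz)$. Then $\xi(L_jh_j)\ne0$, and $L_jh_l=0$ for $l<j$. So the span $G$ of $h_1,\dots,h_p$ has dimension $p$, and $h\mapsto\max_j|\xi(L_jh)|$ is a norm on it. Consequently there is $C>0$ with
\begin{equation}\label{eq:norm}
\max_j|L_jh|\le C\max_j|\xi(L_jh)|\qquad\forall\,h\in G.
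\end{equation}

\smallskip\noindent\emph{Step 4: the tangent cone.}
Put $\Delta_w(H',\bz')=\Phi_w(H',\bz')-\bz'$ whenever $\bz'$ and $\Phi_w(H',\bz')$ lie in $\Omega$. Let $\eta$ be a linear form with rational coefficients, and let $\delta,r,\rho$ be positive rationals. Define $B(\eta,\delta,r,\rho)$ as the set of $(H',\bz')\in F\times\Omega$ such that
\[
|\eta(\Delta_w(H',\bz'))|\le\delta\,|\Delta_w(H',\bz')|
\]
for every word $w$ with $|w|\le r$ for which $\Delta_w(H',\bz')$ is defined and has norm at most $\rho$. These sets form a countable family, which does not depend on the bad pair.

Return to $(H,\bz)$, with $r$ as in Step 2. Choose a rational $\delta\in(0,1/(2C))$, and then a rational form $\eta$ with $|\eta-\xi|\le\delta/2$. Since $S$ is an embedded $C^1$ submanifold, there is a rational $\rho>0$ such that
\[
|\xi(\by-\bz)|\le\tfrac\delta2\,|\by-\bz|\qquad\text{for all }\by\in S\cap\Omega\text{ with }|\by-\bz|\le\rho.
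\]
Paths of length at most $r$ from $\bz$ end on $S$, so $(H,\bz)$ belongs to $B=B(\eta,\delta,r,\rho)$.

Suppose that $h\in G$ and $(h,0)\in\Tan(B,(H,\bz))$. Each $\Delta_{w_j}$ is $C^1$ near $(H,\bz)$ and vanishes there, so the inequality defining $B$ applies to it at all nearby points of $B$. Passing to the limit gives $|\eta(L_jh)|\le\delta|L_jh|$, and hence $|\xi(L_jh)|\le2\delta|L_jh|$, for all $j$. Since $2\delta C<1$, inequality \eqref{eq:norm} forces $h=0$.

Thus every bad pair belongs to one of countably many sets $B$, at a point where the tangent cone of $B$ meets a $p$-dimensional subspace $G\times\{0\}$ only at $0$. Lemma \ref{lem:cone} gives the cover required in Step 1.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:crit}}]
We begin with (ii), working in $F$ as in Remark \ref{rem:local}. Let $H\in\Aa$ and $p>2d$. There are a point $z$ and a rational $\tau>0$ such that $t\mapsto\phi_H^t(z)$ is injective on $[0,p\tau]$ and takes this interval into $N_0$. The map
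\[
\Theta_\tau(H,z)=\big(\phi_H^\tau(z),\dots,\phi_H^{p\tau}(z)\big)\in N^p
\]
is a submersion at this pair. Indeed, functions supported close to $\phi_H^{j\tau}(z)$ leave the first $j-1$ components fixed, and by Lemma \ref{lem:var} they give the $j$-th an arbitrary variation. The set $N_0^p$ is stably rectifiable of codimension $p$. We apply Lemma \ref{lem:subm} to each $\Theta_\tau$ on the open set where it is a submersion, and find that $\Aa$ is rectifiable of codimension $p-2d$. This proves (ii).

Suppose now that $N_0$ is stably rectifiable of codimension $c$. The zero covectors over $N_0$ form a stably rectifiable set of codimension $c+2d$ in $T^*N$, and $(H,z)\mapsto d_zH\in T^*N$ is a $C^1$ submersion. By Lemma \ref{lem:subm} and Remark \ref{rem:local}, $\Sigma$ is rectifiable of codimension $c$.

Conversely, suppose that $\Sigma$ is rectifiable of codimension $c$ in $C^k(N)$, and take $C_j,G_j$ from Lemma \ref{lem:slice}. For $z\in N_0$, the closed subspace $\Sigma_z=\{H:d_zH=0\}$ is covered by the $C_j$. By Baire's theorem, there are an index $j$ and a set $O$ in a countable base of $C^k(N)$ with
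\begin{equation}\label{eq:baire}
\emptyset\ne O\cap\Sigma_z\subseteq C_j.
\end{equation}
Fix $j$ and $O$, and let $Z$ be the set of $z\in N_0$ satisfying \eqref{eq:baire}. It suffices to show that $Z$ is stably rectifiable of codimension $c$ near each of its points $z$.

Choose $H\in O\cap\Sigma_z$ with non-degenerate Hessian at $z$. Choose a finite-dimensional $G\supseteq G_j$ such that $\{d_zg:g\in G\}=T_z^*N$. The implicit function theorem gives a $C^1$ submersion $\zeta$ from a neighborhood $V$ of $0$ in $G$ to $N$, with $\zeta(0)=z$ and $H+g\in\Sigma_{\zeta(g)}$. Shrink $V$ so that $H+V\subseteq O$, and so that a $C^1$ diffeomorphism $V\to U\times\R^q$ turns $\zeta$ into the projection onto a neighborhood $U$ of $z$. Here $q=\dim G-2d$.

If $\zeta(g)\in Z$, then \eqref{eq:baire} at the point $\zeta(g)$ gives $H+g\in C_j$. So $\zeta^{-1}(Z)$ is countably $(\dim G-c)$-rectifiable. Equivalently, $(Z\cap U)\times\R^q$ is countably $(2d+q-c)$-rectifiable, as required.
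\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:flux}}]
Integrals are taken with respect to the invariant volume, which is the Liouville volume in case (b). For $j=1,2$, define the flux of $X_j$ into $A$ by
\[
\mu_j(f)=-\int_AX_jf,\qquad f\in C^1_c(Q).
\]
When $\phi_j^{-t}$ is defined on the support of $f$, we extend $f\circ\phi_j^t$ by zero to an element of $C_c^1(Q)$. For $f\ge0$ and small $t>0$, forward invariance gives
\[
\int_Af\circ\phi_j^t=\int_{\phi_j^t(A)}f\le\int_Af.
\]
Differentiating at $t=0$, we get $\mu_j(f)\ge0$. Hence $|\mu_j(f)|\le\mu_j(\chi)$ whenever $f,\chi\in C_c^1(Q)$ and $|f|\le\chi$.

We show that $\mu_1=\mu_2=0$. In case (a), it is enough to take $\chi$ constant. In case (b), we may assume by symmetry that $\bH_1$ is proper. Every $|f|$ is then bounded by a compactly supported function $\chi=\theta(\bH_1)$ with $\theta\in C_c^\infty(\R)$. Since $X_1\chi=0$, we have $\mu_1=0$. The antisymmetry of the Poisson bracket gives
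\[
X_2\chi=\theta'(\bH_1)\,X_2\bH_1=-\theta'(\bH_1)\,X_1\bH_2=-X_1\big(\theta'(\bH_1)\,\bH_2\big).
\]
Therefore $\mu_2(\chi)=-\mu_1(\theta'(\bH_1)\bH_2)=0$, and $\mu_2=0$ as well.

Now let $y=\phi_j^t(x)$ with $t\in\R$, and suppose that $y\notin\cl A$. Choose $f\in C_c^1(Q)$ with $f\ge0$ and $f(y)>0$, supported in a neighborhood of $y$ which misses $A$ and on which $\phi_j^{-t}$ is defined. For $s$ between $0$ and $t$,
\[
\frac{d}{ds}\int_Af\circ\phi_j^s=-\mu_j(f\circ\phi_j^s)=0.
\]
Hence $\int_Af\circ\phi_j^t=\int_Af=0$. The function $f\circ\phi_j^t$ is non-negative and is positive at $x$, and $A$ is open, so $x\notin\cl A$. Thus $\cl A$ is invariant under both flows for times of either sign.
\end{proof}

\section{The non-autonomous case}\label{sect:per}

Let $M=N\times\Lambda$, where $\Lambda=\R$ or $\T$. A time-dependent Hamiltonian $H\in C^2(M)$ defines the field $X_H$ of Section \ref{sect:var}, which advances time at unit speed and so never vanishes. We identify $Q_n=N^{(n)}\times\Lambda$ with the submanifold of $M^{(n)}$ on which all time coordinates agree. It is connected and preserved by the diagonal flows.

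For $n=1$, the following statements were obtained in \cite[Section 4]{Man} with codimension $1$, for $H_1\in C^{4d+2}$ and $k\ge4d+1$, under a non-degeneracy assumption on $H_1$. No such assumption is needed.

\begin{theo}[Time-unoriented, non-autonomous case]\label{theo:tu}
Let $H_1\in C^2(N\times\Lambda)$ and $2\le k\le\infty$. For $H_2$ outside a set of infinite codimension in $C^k(N\times\Lambda)$, and for every $n\ge1$, each orbit in $Q_n$ equals $Q_n$.
\end{theo}

\begin{theo}[Time-oriented, periodic case]\label{theo:to}
Let $N$ be compact, $H_1\in C^2(N\times\T)$ and $2\le k\le\infty$. For $H_2$ outside a set of infinite codimension in $C^k(N\times\T)$, and for every $n\ge1$, each reachable set in $Q_n=N^{(n)}\times\T$ equals $Q_n$.
\end{theo}

\begin{proof}[{\bf Proof of Theorems \ref{theo:tu} and \ref{theo:to}}]
Let $\Ee$ be given by Proposition \ref{prop:inv}, and let $H_2\notin\Ee$. For $\bz\in Q_n$ and each of the three intervals $I$, Lemma \ref{lem:krener} gives an invariant submanifold $S\subseteq\Oo^I(\bz)\subseteq Q_n$. Since $X_{H_1}$ never vanishes, the tangent spaces of $S$ contain the fibers of $D^1,\dots,D^n$. They also contain the diagonal field of $H_1$, whose time component is $1$. So $S$ is open in $Q_n$. Taking $I=\R$ proves Theorem \ref{theo:tu}.

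If $N$ is compact and $\Lambda=\T$, both flows preserve the product volume on the compact manifold $N^n\times\T$. By Proposition \ref{prop:flux}(a), the closure of the non-empty set $\interior\Oo^+(\bz)$ contains the orbit $Q_n$. Hence $\Oo^+(\bz)$ meets the non-empty open set $\interior\Oo^-(\bz')$ for every $\bz'\in Q_n$. This proves Theorem \ref{theo:to}.
\end{proof}

\end{document}
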